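# Asymptotically environment-seizable quantum channel boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair of quantum channels generated from two environment states $\rho$ and $\sigma$ by a common interaction has distillable distinguishability at most $D(\rho\Vert\sigma)$. Equality holds when the environment states can be seized, and Wang and Wilde [arXiv:1907.06306] asked which other channel boxes have a comparably simple resource theory. This paper determines exactly when equality holds, for finite-dimensional systems with $D(\rho\Vert\sigma)<\infty$. The criterion is an error-correction condition in which the channel input may move along the cocycle $\sigma^{it}\rho^{-it}$. Seizability is the case of a stationary input. When the criterion holds, the distillable distinguishability and the distinguishability cost, parallel or sequential, all equal $D(\rho\Vert\sigma)$. For commuting $\rho$ and $\sigma$, the criterion forces seizability, but in general it does not. With a qutrit input and a qubit environment, we construct non-seizable boxes whose regularized channel relative entropy has a closed form. No finite block length attains this value, and no bounded reference system approaches it in the amortized formula. Finally, it is coNP-hard to decide exactly whether the distillable distinguishability of a rational channel box reaches a given integer number of bits.

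## I. Introduction

The ability to tell two possibilities apart can be treated as a resource. For pairs of quantum states, the resulting theory is reversible, and the quantum relative entropy fixes its asymptotic rates [Mat10, WW19a]. Wang and Wilde extended the theory to pairs of channels, called channel boxes [WW19b]. They expressed the distillable distinguishability by a regularized formula for parallel protocols and by an amortized formula for sequential ones. The two formulas have the same value [FFRS20], but each optimizes over systems of unbounded size.

The theory becomes explicit for environment-seizable boxes, introduced in [WBHK20]. Such a box is generated from two environment states by a common interaction, and one use of the box gives those states back. Every asymptotic question then reduces to a question about states. The first open problem of [WW19b] asks whether the theory simplifies for any boxes other than these and the classical–quantum ones.

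This paper determines how far the reduction to states extends. Any generation of a box from states $\rho$ and $\sigma$ bounds its distillable distinguishability by $D(\rho\Vert\sigma)$ [TW16, WBHK20], so the problem is to find the equality case of this bound. Petz's theorem [Pet86] suggests that equality should force the environment states to be recoverable. We show that this is true for commuting states and false in general.

The mechanism is as follows. The agent keeps a quantum clock whose energy records the log-likelihood ratio, and lets the time shown by the clock control the channel input coherently. If the input follows the modular dynamics of the environment states, then the noise of the interaction can be corrected on the clock. The relative entropy of the environment states is thereby collected without recovering the states themselves.

The closed-form evaluations of the regularized channel relative entropy that we know of rely on additivity. They cover seizable and classical–quantum boxes [WBHK20], boxes whose second channel is a replacer [CMW16], and certain idempotent channels [SB26]. Xu and Fang proved that the regularized value is attained either at one copy or at no finite block length [XF26]. For boxes with a full-rank optimal input, they characterized the first case by a modular-flow condition on that input. Our examples fall in the second case. Algorithms for approximating the regularized value appear in [SS26, XF26]. The equipartition property that would give reversibility for all boxes is false [Gou26].

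Several ingredients below come from earlier work. The clock is a version of the coherent battery of quantum thermodynamics [Åbe14, SSP14]. Its recovery uses the Knill–Laflamme argument for subsystems [KL97, KLP05]. The converse uses an analytic vector function of the kind found in proofs of approximate recoverability [Wil15, JRSWW18, FHSW22]. Simulation bounds that are reached only asymptotically are familiar in quantum metrology [DM14, ZJ21].

## II. Summary of results

All systems are finite dimensional, and the environment states satisfy $D(\rho\Vert\sigma)<\infty$. We call a parametrization of a box by $(\rho,\sigma)$ *tight* if the distillable distinguishability equals $D(\rho\Vert\sigma)$.

1. We give a necessary and sufficient condition for a given parametrization to be tight, and one for its environment states to be seizable. The two agree when $\rho$ and $\sigma$ commute (Section IV).

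2. Boxes with a tight parametrization are reversibly interconvertible, with a strong converse, in both the parallel and sequential settings. If $\rho$ and $\sigma$ have the same support, sequential distillation also has the same second-order term as distillation from $(\rho,\sigma)$ (Section V).

3. If such a box is not seizable, then no finite number of uses attains its regularized relative entropy. If the supports are also equal, then every bound on the reference dimension strictly lowers the amortized formula (Section VI).

4. Such boxes exist. In one family, tightness holds up to a sharp threshold in the angle between the two Bloch vectors. In another, with $\rho$ pure, $n+O(1)$ sequential uses return $n$ copies of the environment state exactly (Section VII).

5. Exact comparison of the distillable distinguishability with an integer number of bits is coNP-hard when the dimensions are part of the input (Section VIII).

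## III. Environment-parametrized channel boxes

Logarithms are natural, and powers of positive semi-definite operators are taken on their supports. A *parametrization* of the box $(\mathcal N,\mathcal M)$ consists of a channel $\mathcal P_{AE\to B}$ and states $\rho,\sigma$ on $E$ such that
$$
\mathcal N(X)=\mathcal P(X\otimes\rho),\qquad \mathcal M(X)=\mathcal P(X\otimes\sigma).
$$
Since $D(\rho\Vert\sigma)<\infty$, we restrict $E$ so that $\sigma>0$. We say that $(\rho,\sigma)$ *can be seized* if, for some input $\varphi_{RA}$, a channel maps $(\mathcal N(\varphi),\mathcal M(\varphi))$ to $(\rho,\sigma)$. A box is *environment seizable* if this holds for some choice of interaction and environment states.

Let $C=RA$. For states $\rho_C,\sigma_C$ with $D(\rho_C\Vert\sigma_C)<\infty$, define the *loss*
$$
\delta(\rho_C,\sigma_C):=D(\rho_C\otimes\rho\,\Vert\,\sigma_C\otimes\sigma)-D(\mathcal N(\rho_C)\Vert\mathcal M(\sigma_C)).
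$$
It is non-negative by data processing under $\mathcal P$. The amortized channel relative entropy is
$$
\begin{aligned}
D^{\mathcal A}(\mathcal N\Vert\mathcal M)&:=\sup_{\rho_C,\sigma_C}\big[D(\mathcal N(\rho_C)\Vert\mathcal M(\sigma_C))-D(\rho_C\Vert\sigma_C)\big]\\
&\phantom{:}=D(\rho\Vert\sigma)-\inf_{\rho_C,\sigma_C}\delta(\rho_C,\sigma_C),
\end{aligned}\tag{1}
$$
where $R$ has arbitrary finite dimension.

As in [WW19b], $D_d$ and $D_c$ denote the sequential distillable distinguishability and distinguishability cost. These are asymptotic rates with vanishing error on the first channel and no error on the second. A superscript $p$ marks the parallel versions, and $\mathcal N^{(n)}$ denotes $n$ sequential uses. We rely on four known facts.

**(F1)** $D_d=D_d^p=D^{\mathcal A}=\lim_n\frac1nD(\mathcal N^{\otimes n}\Vert\mathcal M^{\otimes n})$, and $D_d^p\le D_c^p\le D_c$ [WW19b, FFRS20].

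**(F2)** A state box can be distilled and diluted at the rate $D(\rho\Vert\sigma)$ [WW19a]. For $\varepsilon\in(0,1)$, its hypothesis testing relative entropy satisfies [TH13, Li14]
$$
D_{\min}^\varepsilon(\rho^{\otimes n}\Vert\sigma^{\otimes n})=nD(\rho\Vert\sigma)+\sqrt{nV(\rho\Vert\sigma)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n),\tag{2}
$$
where $V(\rho\Vert\sigma)$ is the relative entropy variance and $\Phi$ is the standard normal distribution function.

**(F3)** Suppose that a channel $\mathcal E$ lowers a finite relative entropy $D(\alpha\Vert\beta)$ by $\delta$. Then there is a channel $\mathcal R$ such that $\mathcal R\mathcal E(\beta)=\beta$ and $\mathcal R\mathcal E(\alpha)$ has fidelity at least $e^{-\delta}$ with $\alpha$ [Wil15, JRSWW18].

**(F4)** Suppose that a channel has a fixed state of full rank. Then there are a decomposition $\bigoplus_j\mathcal H_j\otimes\mathcal H'_j$ of its space and full-rank states $\omega_j$ with the following properties. Every fixed state has the form $\bigoplus_jx_j\otimes\omega_j$, and every Kraus operator has the form $\bigoplus_jI\otimes y_j$ [Lin99, KI02].

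**Definition 1.** A parametrization is *tight* if $D^{\mathcal A}(\mathcal N\Vert\mathcal M)=D(\rho\Vert\sigma)$. A box with a tight parametrization is *asymptotically seizable*.

By (F1) and (F2), such a box can be converted to its environment states at rate one, with vanishing error on $\rho$.

## IV. Criterion for tightness

Let $K_i$ be Kraus operators of $\mathcal P$, and set
$$
\mathcal G:=\operatorname{span}\{K_i^\dagger K_j\},\qquad G[\tau]:=\operatorname{Tr}_A[(\tau_A\otimes I_E)G].
$$
The space $\mathcal G$ consists of the observables that the interaction leaks. The operator $G[\tau]$ is the observable leaked from $E$ when the input is $\tau$. Let $\Pi$ project onto the support of $\rho$, let $\Pi^\perp=I-\Pi$, and define
$$
\bar\rho:=\rho+\Pi^\perp,\qquad w_t:=\sigma^{it}\bar\rho^{-it}.
$$

**Theorem 1.** *Let $(\mathcal P,\rho,\sigma)$ be a parametrization with $\sigma>0$.*

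*(a) It is tight if and only if there are states $\tau_t$ on $A$, one for each $t\in\mathbb R$, such that*
$$
\Pi\,w_t^\dagger\,G[\tau_t]\,w_t=\Pi\,G[\tau_0]\,\Pi\qquad\text{for all }G\in\mathcal G,\ t\in\mathbb R.\tag{3}
$$

*(b) The pair $(\rho,\sigma)$ can be seized if and only if (3) has a solution that is constant in $t$.*

*(c) If the parametrization is tight and (3) has no constant solution, then the box is not environment seizable for any choice of environment states.*

No regularity in $t$ is required. For $\rho>0$, condition (3) reads
$$
G[\tau_t]=\sigma^{it}\rho^{-it}\,G[\tau_0]\,\rho^{it}\sigma^{-it}.\tag{4}
$$
For $\rho=|\psi\rangle\langle\psi|$, since $\mathcal G$ is closed under adjoints, it reads
$$
G[\tau_t]\,\sigma^{it}|\psi\rangle=\lambda_G\,\sigma^{it}|\psi\rangle,\qquad\lambda_G\text{ independent of }t.\tag{5}
$$

The theorem rests on two propositions, proved in Appendices A and B.

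**Proposition 1.** *If a sequence of input pairs has loss tending to zero, then (3) has a solution. If $\rho_C=\sigma_C$ for each pair, then it has a constant solution.*

**Proposition 2.** *If (3) has a solution, then some sequence of input pairs has loss tending to zero. For a constant solution $\tau$, the pairs can be taken of the form $(\alpha\otimes\varphi,\beta\otimes\varphi)$, where $\varphi$ is a fixed purification of $\tau$.*

**Proof of Theorem 1.** Part (a) follows from (1) and the two propositions.

For (b), a seizing input $\varphi$ has $\delta(\varphi,\varphi)=0$, so Proposition 1 gives a constant solution. Conversely, the loss of $(\alpha\otimes\varphi,\beta\otimes\varphi)$ equals $\delta(\varphi,\varphi)$. Given a constant solution, Proposition 2 therefore yields $\delta(\varphi,\varphi)=0$, and (F3) recovers $(\rho,\sigma)$.

For (c), suppose that $\varphi$ seizes environment states $(\rho',\sigma')$. Then
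$$
D(\rho\Vert\sigma)=D^{\mathcal A}(\mathcal N\Vert\mathcal M)\le D(\rho'\Vert\sigma')\le D(\mathcal N(\varphi)\Vert\mathcal M(\varphi)).
$$
Thus $\delta(\varphi,\varphi)=0$, and Proposition 1 gives a constant solution. ∎

**Corollary 1.** *If $\rho$ and $\sigma$ commute, then the parametrization is tight if and only if $(\rho,\sigma)$ can be seized.*

**Proof.** Here $w_t$ is a unitary group commuting with $\Pi$, and (3) becomes $\Pi G[\tau_t]=w_t\Pi G[\tau_0]\Pi w_t^\dagger$. Let $\bar\Psi(G)$ be the long-time average of the right side. It is supported on $\Pi$ and commutes with every $w_t$. The linear maps $G\mapsto\Pi G[\tau]$ form a compact convex set, so $\bar\Psi(G)=\Pi G[\tau]$ for a single state $\tau$. This state is a constant solution. The converse is immediate. ∎

**Remark 1.** The test in (b) is a semi-definite feasibility problem. Indeed, (3) is then linear in $\tau$, and it involves only finitely many frequencies in $t$.

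Seizability can also be tested when no parametrization is given. Suppose that $D(\mathcal N\Vert\mathcal M)<\infty$, and let $\varphi$ be any input attaining it. If the box is seizable, then $\varphi$ has zero loss, and so it seizes the environment states by (F3). Hence the box is seizable exactly when a superchannel maps the state box $(\mathcal N(\varphi),\mathcal M(\varphi))$ to $(\mathcal N,\mathcal M)$. This last question is a semi-definite program [Gou19].

## V. Distillation, dilution, and transformation of asymptotically seizable boxes

The first-order results of [WW19b] for seizable boxes extend to the whole class. We write $R$ and $R^p$ for the optimal sequential and parallel box transformation rates defined there, and $\widetilde R$ and $\widetilde R^p$ for the strong converse rates.

**Theorem 2.** *Let $(\mathcal N,\mathcal M)$ have a tight parametrization by $(\rho,\sigma)$. Then*
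$$
D_d=D_d^p=D_c^p=D_c=D(\rho\Vert\sigma).
$$
*If $(\mathcal K,\mathcal L)$ has a tight parametrization by $(\rho',\sigma')$ with $\rho'\neq\sigma'$, then the rates from $(\mathcal N,\mathcal M)$ to $(\mathcal K,\mathcal L)$ satisfy*
$$
R=\widetilde R=R^p=\widetilde R^p=\frac{D(\rho\Vert\sigma)}{D(\rho'\Vert\sigma')}.
$$

**Proof.** To simulate $n$ sequential uses, dilute to $n$ copies of the environment box and feed them to $\mathcal P$ one at a time. This gives $D_c\le D(\rho\Vert\sigma)$, and (F1) closes the first chain of equalities. Distillation followed by dilution achieves the stated transformation rate in both settings.

For the strong converse, take a protocol from $n$ uses to $m$ uses with error $\varepsilon<1$, and fix $\varepsilon'\in(0,1-\varepsilon)$. Simulate the $n$ uses from environment states, run the protocol, and apply an optimal parallel test to its output. This shows that
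$$
D_{\min}^{\varepsilon+\varepsilon'}(\rho^{\otimes n}\Vert\sigma^{\otimes n})\ge D_{\min}^{\varepsilon'}(\mathcal K^{\otimes m}\Vert\mathcal L^{\otimes m}).
$$
The left side is $nD(\rho\Vert\sigma)+o(n)$ by (2). The right side is at least $mD(\rho'\Vert\sigma')-o(m)$ by (F1). ∎

For environment states with equal supports, the agreement with the state box extends to second order.

**Theorem 3.** *If a parametrization with $\rho,\sigma>0$ is tight, then for every $\varepsilon\in(0,1)$,*
$$
D_{\min}^\varepsilon(\mathcal N^{(n)}\Vert\mathcal M^{(n)})=nD(\rho\Vert\sigma)+\sqrt{nV(\rho\Vert\sigma)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).
$$

The proof is in Appendix C. The protocol passes one clock through all $n$ uses and then measures its energy.

## VI. Limits on block length and reference dimension

For a seizable box, the regularized formula needs only one channel use, and the amortized formula needs only a reference system as large as $A$. The next theorem shows that these simplifications do not extend in the way the rates do.

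**Theorem 4.** *Let $(\mathcal P,\rho,\sigma)$ be a tight parametrization of a box that is not environment seizable.*

*(a) For every $n\ge1$,*
$$
D(\mathcal N^{\otimes n}\Vert\mathcal M^{\otimes n})\le D(\mathcal N^{(n)}\Vert\mathcal M^{(n)})<nD(\rho\Vert\sigma).
$$

*(b) If $\rho,\sigma>0$, then for every $d$ the supremum in (1), restricted to $\dim R\le d$, is strictly smaller than $D^{\mathcal A}(\mathcal N\Vert\mathcal M)$.*

**Proof of (a).** All uses after the first can be simulated from environment states. Therefore
$$
D(\mathcal N^{(n)}\Vert\mathcal M^{(n)})\le D(\mathcal N\Vert\mathcal M)+(n-1)D(\rho\Vert\sigma).
$$
If $D(\mathcal N\Vert\mathcal M)$ were equal to $D(\rho\Vert\sigma)$, then Proposition 1 and Theorem 1(b) would make the box seizable. ∎

The step from one use to $n$ uses is an instance of the argument in [XF26, Theorem 3.1]. Part (b) is proved in Appendix D.

## VII. Asymptotically seizable boxes that are not seizable

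### A. Coherently controlled dephasing

Let $A$ be a qutrit, let $E$ be a qubit, and let $\vec S=(X,Y,Z)$ be the Pauli matrices. Fix $\alpha\in(0,\pi/2)$, and for $x\in\{0,1,2\}$ set
$$
\vec n_x=\big(\sin\alpha\cos\tfrac{2\pi x}3,\ \sin\alpha\sin\tfrac{2\pi x}3,\ \cos\alpha\big).
$$
The interaction dephases the environment about an axis selected coherently by the input, and it outputs both systems:
$$
G=\sum_x|x\rangle\langle x|\otimes\vec n_x\cdot\vec S,\qquad\mathcal P(W)=\tfrac12(W+GWG).
$$
The environment states are
$$
\rho=\tfrac12(I+r\,\vec a\cdot\vec S),\qquad\sigma=\tfrac12(I+sZ),
$$
where $r,s\in(0,1)$ and $\vec a$ is a unit vector at angle $\theta\in(0,\pi)$ from the $z$ axis.

**Proposition 3.** *This parametrization is tight if and only if*
$$
2\sin\theta\le|\cos\theta|\tan\alpha.\tag{6}
$$
*Whenever (6) holds, the box is not environment seizable.*

**Proof.** Since $G^2=I$, we have $\mathcal G=\operatorname{span}\{I,G\}$. The operators $G[\tau]$ are exactly the $\vec v\cdot\vec S$ with $\vec v$ in the triangle spanned by the $\vec n_x$. This triangle lies at height $\cos\alpha$, is centered on the $z$ axis, and has inradius $\frac12\sin\alpha$.

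Condition (4) asks for a vector $\vec v_0$ such that
$$
\vec v_t=O_z(\omega't)\,O_{\vec a}(\omega t)\,\vec v_0
$$
stays in the triangle. Here $O$ denotes rotation about the indicated axis, and the frequencies $\omega,\omega'$ are non-zero because $r,s>0$.

The height of $\vec v_t$ equals that of $O_{\vec a}(\omega t)\vec v_0$. Since $\vec a$ is not vertical, this height is constant only if $\vec v_0$ is parallel to $\vec a$. Thus we need $\cos\theta\ne0$ and $\vec v_0=(\cos\alpha/\cos\theta)\vec a$. The vector $\vec v_t$ then traces a full horizontal circle of radius $\cos\alpha\,|\tan\theta|$ about the $z$ axis. This circle fits in the triangle exactly when (6) holds.

The radius is positive, so no solution is constant. Theorem 1 gives both claims. ∎

Theorems 2–4 all apply under (6). The threshold does not depend on the spectra of $\rho$ and $\sigma$. By taking $\alpha$ close to $\pi/2$, we obtain an example for every noncommuting pair of full-rank qubit states whose Bloch vectors are not orthogonal.

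### B. Symmetrization with a pure environment state

Let $A=\operatorname{Sym}^2(\mathbb C^2)$ and $E=\mathbb C^2$. Let $P$ project $A\otimes E$ onto $\operatorname{Sym}^3(\mathbb C^2)$, and set
$$
\mathcal P(W)=PWP+\operatorname{Tr}[(I-P)W]\,|{\perp}\rangle\langle{\perp}|,
$$
where $|{\perp}\rangle$ is an erasure flag. Let $\rho=|\psi\rangle\langle\psi|$ and $\sigma>0$ be noncommuting.

**Proposition 4.** *This box is not environment seizable. Nevertheless, there is an integer $c$ such that, for every $n$, a sequential protocol converts $n+c$ uses of the box exactly to $(\rho^{\otimes n},\sigma^{\otimes n})$.*

**Proof.** Let $\rho_A=\rho^{\otimes2}$, and let $\sigma_A$ be the normalized restriction of $\sigma^{\otimes2}$ to $A$. The state $\rho_A\otimes\rho$ is supported on $P$, and $\sigma_A\otimes\sigma$ commutes with $P$. After one use of the box, replace the erasure flag by the normalized state $(I-P)(\sigma_A\otimes\sigma)$. This converts the input pair $(\rho_A,\sigma_A)$ exactly to $(\rho_A\otimes\rho,\sigma_A\otimes\sigma)$. The input pair therefore has zero loss, and it can be reused indefinitely.

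To obtain the first input pair, send $\rho_A$ into each of $c$ uses and test every output against $|\psi\rangle^{\otimes3}$. Under $\mathcal N$, all tests pass with certainty. Under $\mathcal M$, they all pass with probability $q^c$, where $q=\langle\psi|\sigma|\psi\rangle<1$. Choose $c\geq1$ with $q^c\rho_A\le\sigma_A$. Prepare $\rho_A$ if all tests pass, and otherwise prepare $(\sigma_A-q^c\rho_A)/(1-q^c)$. This gives the protocol.

Now suppose that $\tau$ is a constant solution of (5). The vectors $\sigma^{it}|\psi\rangle$ span $E$, so every $G[\tau]$ is a multiple of $I$. In the Dicke basis $|0\rangle,|1\rangle,|2\rangle$ of $A$, the range of $I-P$ is spanned by
$$
|v_1\rangle=|1,0\rangle-\sqrt2\,|0,1\rangle,\qquad|v_2\rangle=\sqrt2\,|2,0\rangle-|1,1\rangle,
$$
and every $|v_i\rangle\langle v_j|$ belongs to $\mathcal G$.

For $G=|v_1\rangle\langle v_2|$, the $(0,1)$ entry of $G[\tau]$ is $-\tau_{11}$, so $\tau_{11}=0$. For $|v_1\rangle\langle v_1|$ and $|v_2\rangle\langle v_2|$, the diagonals of $G[\tau]$ are $(\tau_{11},2\tau_{00})$ and $(2\tau_{22},\tau_{11})$. Hence $\operatorname{Tr}\tau=0$, a contradiction. Theorem 1(c) finishes the proof. ∎

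For this box, every generalized divergence $\mathbf D$ obeys
$$
\mathbf D(\rho^{\otimes n}\Vert\sigma^{\otimes n})\le\mathbf D(\mathcal N^{(n+c)}\Vert\mathcal M^{(n+c)})\le\mathbf D(\rho^{\otimes(n+c)}\Vert\sigma^{\otimes(n+c)}).
$$
The amortized supremum is attained with no reference system. Thus the hypothesis $\rho>0$ cannot be removed from Theorem 4(b).

## VIII. Hardness of exact evaluation

The curve $t\mapsto\sigma^{it}$ can be dense in a torus of high dimension. Condition (3) then expresses a containment problem between convex sets, and such problems can be hard [FO85, Roh00].

**Theorem 5.** *The following problem is coNP-hard. The input consists of an integer $m$ and the Choi matrices of channels $\mathcal N$ and $\mathcal M$, with rational real and imaginary parts. Decide whether $D_d(\mathcal N,\mathcal M)\ge m\ln2$. Hardness persists when a parametrization with $D(\rho\Vert\sigma)=m\ln2$ is supplied.*

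**Proof.** We reduce from the coNP-complete problem of deciding whether every cut of a graph on $k\ge2$ vertices has at most $b$ edges.

*The polytope.* Let $Q$ be the identity plus the graph Laplacian, and let $b_*$ be the largest cut size. Since $Q>0$,
$$
\max_{x\in[-1,1]^k}\Vert Qx\Vert_1=\max_{x,y\in\{\pm1\}^k}y^TQx=\max_{x\in\{\pm1\}^k}x^TQx=k+4b_*.
$$
Define
$$
\mathcal Z=\{z\in\mathbb C^k:\Vert Q\operatorname{Re}z\Vert_1\le k+4b,\ \Vert\operatorname{Im}z\Vert_1\le k\}.
$$
This set contains the torus $\{|z_1|=\dots=|z_k|=1\}$ exactly when $b_*\le b$. It is the convex hull of the $4k^2$ rational points $\pm(k+4b)Q^{-1}e_j\pm ik\,e_l$. Label these points $z^x$, and let $A$ have basis $\{|x\rangle\}$.

*The states.* Let $E$ have basis $|0\rangle,\dots,|k+1\rangle$, and let $\rho$ be the pure state with vector $|\psi\rangle=(k+1)^{-1/2}\sum_{j=0}^k|j\rangle$. With $p_1,\dots,p_k$ the first $k$ primes, set
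$$
s_0=\frac{2^{-m}}{p_1\cdots p_k},\qquad s_j=2^{-m}p_j\quad(1\le j\le k).
$$
Take the least integer $m$ for which these numbers sum to less than one. Let $s_{k+1}$ be the remainder, and put $\sigma=\operatorname{diag}(s_0,\dots,s_{k+1})$. Then $D(\rho\Vert\sigma)=m\ln2$.

*The interaction.* For $1\le j\le k$, define
$$
G_j=\sum_x|x\rangle\langle x|\otimes\big(z_j^x|j\rangle\langle0|+\overline{z_j^x}\,|0\rangle\langle j|-|0\rangle\langle0|-|j\rangle\langle j|\big).
$$
Choose an integer $c>\max_j\Vert G_j\Vert$ of polynomial bit length. Find rational rectangular matrices $W_j$, all of one size, with $W_j^\dagger W_j=I-G_j^2/c^2$. This takes polynomial time: compute an $LDL^\dagger$ factorization, and write each pivot $u/v=uv/v^2$ as a sum of rational squares using the binary expansion of $uv$.

Let $\mathcal P$ have the $2k$ Kraus operators
$$
\frac{|j\rangle}{\sqrt{2k}}\otimes\begin{pmatrix}I\\0\end{pmatrix},\qquad\frac{|j\rangle}{\sqrt{2k}}\otimes\begin{pmatrix}G_j/c\\W_j\end{pmatrix}.
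$$
Then $\mathcal G=\operatorname{span}\{I,G_1,\dots,G_k\}$. The Choi matrices of $\mathcal N$ and $\mathcal M$ are rational and computable in polynomial time.

*The criterion.* The vector $\sigma^{it}|\psi\rangle$ is proportional to $|0\rangle+\sum_{j=1}^k\zeta_j(t)|j\rangle$, where $\zeta_j(t)=(s_j/s_0)^{it}$. Put $z=\sum_x\langle x|\tau_t|x\rangle z^x$. The operator $G_j[\tau_t]$ maps this vector to
$$
(\bar z_j\zeta_j-1)|0\rangle+(z_j-\zeta_j)|j\rangle.
$$
Since $k\ge2$, condition (5) forces $\lambda_{G_j}=0$, and it then holds exactly when $z=\zeta(t)$. So the parametrization is tight if and only if $\zeta(t)\in\mathcal Z$ for all $t$.

By unique factorization, the numbers $\ln(s_j/s_0)=\ln p_j+\sum_l\ln p_l$ are rationally independent. Kronecker's theorem makes $\zeta(t)$ dense in the torus. Tightness is therefore equivalent to $b_*\le b$. By (1) and (F1), it is also equivalent to $D_d\ge m\ln2$. ∎

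The theorem concerns exact comparison only. The reduction gives no inverse-polynomial gap, so it is compatible with the approximation algorithms of [SS26, XF26].

## IX. Conclusion

We determined when a finite-dimensional environment parametrization with finite relative entropy gives the exact distillable distinguishability of a channel box. The resulting class has the reversible, single-letter theory of seizable boxes, and the examples show that it is strictly larger. The same criterion shows that the amortized formula of [WW19b] admits no general bound on the reference dimension, and that its exact threshold problem is coNP-hard.

Several questions remain. Theorem 1 tests a given parametrization, and we have no procedure for deciding whether a box has any tight one. Theorem 4(b) is qualitative, so the reference dimension needed for a given accuracy is still to be determined. We also do not know whether Theorem 3 holds for parallel protocols, or whether the boxes of Proposition 3 share the Chernoff exponent of their environment states.

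## Appendix A: Necessity of the criterion

Here we prove Proposition 1. The reference dimension may grow along the sequence of inputs, so all estimates must be independent of it.

### 1. A dimension-independent bound on the loss

Fix an input pair with loss $\delta$. Write $\hat\rho=\rho_C\otimes\rho$ and $\hat\sigma=\sigma_C\otimes\sigma$, and let $\rho_o$ and $\sigma_o$ be the corresponding outputs on $RB$. Let $V=\sum_iK_i\otimes|i\rangle_F$. Define
$$
\begin{aligned}
a(z)&=V\big(\sigma_C^z\rho_C^{1/2-z}\otimes\sigma^z\rho^{1/2-z}\big),\\
b(z)&=V\big(\sigma_C^z\rho_C^{1/2-z}\otimes\sigma^z\Pi^\perp\big),\\
X(z)&=\rho_o^z\sigma_o^{-z}\otimes I_F .
\end{aligned}
$$
These functions are entire, and they are bounded on the strip $0\le\operatorname{Re}z\le\frac12$. We use the Hilbert–Schmidt inner product, and we set $\xi=a(0)=V\hat\rho^{1/2}$. Then $X(0)\xi=\xi$.

On the line $z=it$,
$$
\Vert X\Vert\le1,\qquad\Vert a\Vert_2=1,\qquad\Vert b\Vert_2\le\sqrt{\dim E}.
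$$
On the line $z=\frac12+it$, the operators $a$ and $b$ equal $V\hat\sigma^z$ times partial isometries with orthogonal ranges. Hence
$$
\Vert Xa\Vert_2^2+\Vert Xb\Vert_2^2\le\Vert XV\hat\sigma^z\Vert_2^2=\operatorname{Tr}[\rho_o^z\sigma_o^{-z}\sigma_o\sigma_o^{-\bar z}\rho_o^{\bar z}]=1.\tag{A1}
$$

The function $h(z)=\langle\xi,X(z)a(z)\rangle$ therefore has modulus at most one on the strip. It also satisfies $h(0)=1$ and
$$
h'(0)=D(\rho_o\Vert\sigma_o)-D(\hat\rho\Vert\hat\sigma)=-\delta.
$$
Thus $f=1-\operatorname{Re}h$ is bounded, harmonic, and non-negative. For $0<x<\frac12$, the Poisson formula for the strip gives
$$
f(x)=\int\frac{\sin(2\pi x)\,f(it)}{\cosh2\pi t-\cos2\pi x}\,dt+\int\frac{\sin(2\pi x)\,f(\frac12+it)}{\cosh2\pi t+\cos2\pi x}\,dt.
$$
Divide by $x$, let $x\to0$, and apply Fatou's lemma to obtain
$$
\delta\ge\int\frac{\pi f(it)}{\sinh^2\pi t}\,dt+\int\frac{\pi f(\frac12+it)}{\cosh^2\pi t}\,dt.\tag{A2}
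$$

Expanding squares gives the first line below. The second follows from (A1) and $\Vert Xa\Vert_2\ge|h|$.
$$
\Vert Xa-\xi\Vert_2^2\le2f,\qquad\Vert a-X^\dagger\xi\Vert_2^2\le2f\qquad(z=it),\tag{A3}
$$
$$
\Vert Xb\Vert_2^2\le1-|h|^2\le2f\qquad(z=\tfrac12+it).\tag{A4}
$$

### 2. Removing the reference system

Each $G\in\mathcal G$ can be written as $V^\dagger Y_FV$ for an operator $Y$ on $F$. For operators $x,y:CE\to RBF$, define an operator on $E$ by
$$
\{x,y\}=\operatorname{Tr}_C[x^\dagger Yy].
$$
It satisfies $\Vert\{x,y\}\Vert_1\le\Vert Y\Vert\,\Vert x\Vert_2\Vert y\Vert_2$. Since $X$ commutes with $Y$, we also have $\{X^\dagger x,y\}=\{x,Xy\}$.

Set $\tau_t=\operatorname{Tr}_R[\sigma_C^{it}\rho_C\sigma_C^{-it}]$. At $z=it$, direct substitution gives
$$
\{a,a\}=\rho^{1/2}w_t^\dagger G[\tau_t]w_t\rho^{1/2},\qquad\{a,b\}=\rho^{1/2}w_t^\dagger G[\tau_t]w_t\Pi^\perp.
$$
Using (A3), replace the first argument $a$ by $X^\dagger\xi$, and then replace $Xa$ by $\xi$. With $g(z):=\{\xi,X(z)b(z)\}$, this yields
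$$
\rho^{1/2}w_t^\dagger G[\tau_t]w_t\rho^{1/2}=\rho^{1/2}G[\tau_0]\rho^{1/2}+O\big(\sqrt{f(it)}\big),\tag{A5}
$$
$$
\rho^{1/2}w_t^\dagger G[\tau_t]w_t\Pi^\perp=g(it)+O\big(\sqrt{f(it)}\big).\tag{A6}
$$
The constants depend only on $\Vert Y\Vert$ and $\dim E$.

### 3. Passing to the limit

Consider a sequence of input pairs with $\delta_n\to0$. The functions $f_n(it)$ are bounded by two. By (A2), they tend to zero in $L^1$ on bounded intervals. So the error terms in (A5) and (A6) tend to zero in the weak-$*$ topology of $L^\infty(\mathbb R)$.

The same is true of $g_n(it)$. Indeed, for each real $s$, Cauchy's theorem gives
$$
\int g_n(it)\,e^{-(t-s)^2}dt=\int g_n(\tfrac12+it)\,e^{(1/2+it-is)^2}dt.
$$
The right side is $O(\sqrt{\delta_n})$ by (A4), (A2), and the Cauchy–Schwarz inequality. The functions $g_n(it)$ are uniformly bounded, and the translates of a Gaussian span a dense subspace of $L^1(\mathbb R)$. This proves the claim.

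Pass to a subsequence along which $\tau_0^{(n)}$ converges to a state $\tau_*$ and the functions $t\mapsto\tau_t^{(n)}$ converge weak-$*$. The limit $\tau_t$ is a state for almost every $t$. Equations (A5) and (A6) are linear in $\tau_t^{(n)}$, so they pass to the limit. Removing the factors $\rho^{1/2}$ and adding the two equations gives
$$
\Pi w_t^\dagger G[\tau_t]w_t=\Pi G[\tau_*]\Pi
$$
for almost every $t$, simultaneously for a basis of $\mathcal G$.

By compactness of the state space, the set of $t$ for which these equations have a solution is closed. It is therefore all of $\mathbb R$. A solution at $t=0$ has $\Pi G[\tau_0]\Pi=\Pi G[\tau_*]\Pi$, which establishes (3).

If $\rho_C=\sigma_C$ for every pair, then each $\tau_t^{(n)}$ is constant in $t$. The limit is then the constant $\tau_*$, and it solves (3) for every $t$ by continuity. ∎

## Appendix B: Sufficiency of the criterion

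Here we prove Proposition 2.

### 1. The clock

Write the spectral decompositions as $\bar\rho=\sum_rrP_r$ and $\sigma=\sum_ssQ_s$. Let $\Gamma\subset\mathbb R$ be the additive group generated by all $\ln r$ and $\ln s$. It is finitely generated and torsion free, so it has a rationally independent basis $g_1,\dots,g_k$. We write its elements as $\gamma=\sum_j\gamma_jg_j$, with integers $\gamma_j$.

On finitely supported vectors in $\ell^2(\Gamma)$, define the energy $H|\gamma\rangle=\gamma|\gamma\rangle$ and the shifts $S_{\gamma'}|\gamma\rangle=|\gamma+\gamma'\rangle$. Set
$$
U=\Big(\sum_rS_{\ln r}\otimes P_r\Big)\Big(\sum_sS_{-\ln s}\otimes Q_s\Big).
$$
This operator is unitary, and it moves each coordinate $\gamma_j$ by a bounded amount. From $S_\gamma HS_\gamma^\dagger=H-\gamma$, we obtain
$$
U(e^{-H}\otimes\sigma)U^\dagger=e^{-H}\otimes\bar\rho,\qquad U(H-\ln\sigma)U^\dagger=H-\ln\bar\rho.\tag{B1}
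$$

For $\chi\in[-\pi,\pi)^k$, write $\chi(\gamma)=\exp(i\sum_j\chi_j\gamma_j)$. Under the Fourier transform $\hat v(\chi)=\sum_\gamma v(\gamma)\chi(\gamma)$, the operator $U$ becomes multiplication by
$$
U(\chi)=\sum_{r,s}\chi(\ln r-\ln s)P_rQ_s.
$$
At the points $\chi^t=t(g_1,\dots,g_k)\bmod2\pi$, we have $U(\chi^t)=w_t^\dagger$. These points are dense by Kronecker's theorem. By (3) and compactness, for every $\chi$ there is a state $\tau^\chi$ with
$$
\Pi\,U(\chi)\,G[\tau^\chi]\,U(\chi)^\dagger=\Pi G[\tau_0]\Pi\qquad(G\in\mathcal G).\tag{B2}
$$
For a constant solution, we take $\tau^\chi=\tau_0$.

**Lemma 1.** *Assume (3), and let $\Omega\subset\Gamma$ be finite. There are a finite-dimensional system $R$, an isometry $T:\ell^2(\Omega)\to RA$, and a channel $\mathcal D$ such that, for every operator $W$ on $\ell^2(\Omega)\otimes E$,*
$$
\mathcal D\big(\mathcal P(TWT^\dagger)\big)=\operatorname{Tr}_E[\Pi UWU^\dagger\Pi]+\operatorname{Tr}[\Pi^\perp UWU^\dagger]\,|{\perp}\rangle\langle{\perp}|.
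$$
*For a constant solution, $T$ only appends a purification of $\tau_0$.*

**Proof.** Reduce the coordinates $\gamma_j$ modulo an integer so large that $\Omega$ and all points reached from it by $U$ remain distinct. The clock is now finite dimensional, and the action of $U$ on $\ell^2(\Omega)\otimes E$ is unchanged. The shifts have a common eigenbasis $|\chi\rangle$, indexed by a finite grid, and $U=\sum_\chi|\chi\rangle\langle\chi|\otimes U(\chi)$.

Let $|\varphi^\chi\rangle_{A'A}$ purify $\tau^\chi$, and define $T|\chi\rangle=|\chi\rangle|\varphi^\chi\rangle$. Let $|\varphi_0\rangle$ purify $\tau_0$, and put
$$
L_i=K_iTU^\dagger,\qquad\kappa_i=K_i(|\varphi_0\rangle\otimes\Pi).
$$
Equation (B2) says that $\Pi L_i^\dagger L_j=I\otimes\kappa_i^\dagger\kappa_j$.

It follows that the assignment $L_i(v\otimes e)\mapsto v\otimes\kappa_ie$, for $e$ in the range of $\Pi$, preserves inner products. Extend it linearly, and by zero on the orthogonal complement, to a partial isometry $J$. The same identity shows that the range of every $L_j\Pi^\perp$ lies in that complement. Hence $JL_i=I\otimes\kappa_i$.

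Let $\mathcal D$ apply $J$ and trace out $A'B$, and let it output the flag on the kernel of $J$. Since $\sum_i\kappa_i^\dagger\kappa_i=\Pi$, the stated formula follows. ∎

### 2. The input pairs

For an integer $\ell\geq1$, let $\Omega=\{\gamma:|\gamma_j|<\ell\text{ for all }j\}$, and define the unit vector
$$
|v_\ell\rangle\propto\sum_{\gamma\in\Omega}\prod_j(\ell-|\gamma_j|)\,|\gamma\rangle.
$$
In one coordinate, the squared amplitudes sum to $\Theta(\ell^3)$, and their squared successive differences sum to $2\ell$. Thus $\Vert(S_{g_j}-I)v_\ell\Vert=O(1/\ell)$. For unit vectors $e\in E$, it follows that
$$
\Vert U(v_\ell\otimes e)-v_\ell\otimes e\Vert=O(1/\ell).\tag{B3}
$$

Let $\alpha=|v_\ell\rangle\langle v_\ell|$, and let $\beta=Z^{-1}\sum_{\gamma\in\Omega}e^{-\gamma}|\gamma\rangle\langle\gamma|$, where $Z$ normalizes $\beta$. We use the input pair $(T\alpha T^\dagger,T\beta T^\dagger)$. Its relative entropy is $\operatorname{Tr}[\alpha(H+\ln Z)]$.

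After one use of the box and the channel $\mathcal D$, the two states have the form $\alpha'=\alpha_1\oplus\eta$ and $\beta'=\beta_1\oplus\eta'$, where $\eta$ and $\eta'$ are the flag probabilities. By (B1), $\beta_1\le e^{-H}/Z$. Since relative entropy is decreasing in its second argument and $\eta'\le1$,
$$
D(\alpha'\Vert\beta')\ge\operatorname{Tr}[\alpha'\ln\alpha']+\operatorname{Tr}[\alpha_1(H+\ln Z)].
$$

The state $\alpha'$ has rank at most $(\dim E)^2+1$, and its distance from the pure state $\alpha$ tends to zero by (B3). So the first term tends to zero.

For the second term, let $\omega=U(\alpha\otimes\rho)U^\dagger$. By (B3), $\eta=O(\ell^{-2})$ and $\omega_E\to\rho$. Also, $|H+\ln Z|=O(\ell)$ on the lattice points that $\omega$ occupies. Using (B1),
$$
\begin{aligned}
\operatorname{Tr}[\alpha_1(H+\ln Z)]&=\operatorname{Tr}[\omega(H+\ln Z)]+O(1/\ell)\\
&=D(\alpha\Vert\beta)+\operatorname{Tr}[\omega_E\ln\bar\rho]-\operatorname{Tr}[\rho\ln\sigma]+O(1/\ell)\\
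&=D(\alpha\Vert\beta)+D(\rho\Vert\sigma)+o(1).
\end{aligned}
$$
Data processing under $\mathcal D$ now shows that the loss tends to zero. The claim about constant solutions follows from the last sentence of Lemma 1. ∎

## Appendix C: Second-order sequential distillation

Here we prove Theorem 3. Abbreviate $D=D(\rho\Vert\sigma)$ and $V=V(\rho\Vert\sigma)$. The upper bound follows from (2) and data processing.

For the lower bound, set $\ell=\lceil n^{1/3}\rceil$ and start the clock in $|v_\ell\rangle$ under both hypotheses. Apply Lemma 1 at each use, with $\Omega$ large enough to contain every point reached. Since $\rho>0$, the flag never occurs. At the end, measure $H$ and decide in favor of $\mathcal N$ if $H\ge h_n$.

*Type II error.* Initially,
$$
|v_\ell\rangle\langle v_\ell|\le\langle v_\ell|e^H|v_\ell\rangle\,e^{-H}\le e^{O(\ell)}e^{-H}.
$$
By (B1), each use of $\mathcal M$ preserves this bound. The final state occupies $O(n^k)$ lattice points. Hence the type II error is at most $\exp(-h_n+O(n^{1/3}))$.

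*Type I error.* The operator $e^{isH}$ translates $\chi$ by $\chi^s$, and $U(\chi+\chi^s)=\rho^{is}U(\chi)\sigma^{-is}$. Under $\mathcal N$, the measured energy therefore has characteristic function
$$
\mathbb E\,e^{isH}=\int\overline{\hat v_\ell(\chi)}\,\hat v_\ell(\chi+\chi^s)\,\phi(\chi,s)^n\,d\chi,
$$
where $d\chi$ is the normalized Haar measure and
$$
\phi(\chi,s)=\operatorname{Tr}[\rho\,U(\chi)^\dagger\rho^{is}U(\chi)\sigma^{-is}].
$$

The function $\phi$ is smooth and has modulus at most one. Its $s$-derivative at $s=0$ is
$$
i\operatorname{Tr}[U(\chi)\rho U(\chi)^\dagger\ln\rho]-i\operatorname{Tr}[\rho\ln\sigma]=i\big(D+O(|\chi|^2)\big).
$$
The term linear in $\chi$ vanishes because $U(0)=I$ and $[\rho,\ln\rho]=0$. Since $\phi(0,s)=\operatorname{Tr}[\rho^{1+is}\sigma^{-is}]$, Taylor expansion gives
$$
\ln\phi(\chi,s)=isD-\tfrac12s^2V+O\big(|s||\chi|^2+s^2|\chi|+|s|^3\big).
$$

Fix $x\in\mathbb R$ and put $s=x/\sqrt n$. Replacing $\hat v_\ell(\chi+\chi^s)$ by $\hat v_\ell(\chi)$ changes the integral by at most $\Vert(e^{isH}-I)v_\ell\Vert=O(\ell/\sqrt n)$.

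The bounds on $\Vert(S_{g_j}-I)v_\ell\Vert$ give $\int|\chi|^2|\hat v_\ell|^2d\chi=O(\ell^{-2})$. Thus the region $|\chi|>n^{-3/10}$ has vanishing weight. On its complement, $e^{-isnD}\phi(\chi,s)^n\to e^{-x^2V/2}$ uniformly.

Consequently, $(H-nD)/\sqrt n$ converges in distribution to a centered normal variable of variance $V$. For any $\nu>0$, the choice
$$
h_n=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-\nu\sqrt n
$$
gives type I error below $\varepsilon$ for all large $n$. Letting $\nu\to0$ proves the theorem. ∎

## Appendix D: Reference systems of bounded dimension

Here we prove Theorem 4(b). Assume $\rho,\sigma>0$, and suppose that input pairs $(\rho_C^{(n)},\sigma_C^{(n)})$ on one fixed space $C=RA$ have loss tending to zero. We show that $(\rho,\sigma)$ can be seized. The eigenvalues of $\sigma_C^{(n)}$ may vanish at different rates, so we first isolate a single scale.

### 1. Extracting a pair with zero loss

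By (F3), there are channels $\mathcal R_n:RB\to CE$ such that $\mathcal R_n\mathcal P$ fixes $\sigma_C^{(n)}\otimes\sigma$ and moves $\rho_C^{(n)}\otimes\rho$ by $o(1)$. Let $\lambda_1^{(n)}\ge\lambda_2^{(n)}\ge\cdots$ be the eigenvalues of $\sigma_C^{(n)}$. Pass to a subsequence along which $\mathcal R_n\to\mathcal R$, $\rho_C^{(n)}\to\rho_C$, and the eigenvectors converge to a basis $|e_i\rangle$. Then $\Lambda=\mathcal R\mathcal P$ fixes $\hat\rho=\rho_C\otimes\rho$.

Let $j$ be the least index with $\langle e_j|\rho_C|e_j\rangle>0$. The support condition on the inputs gives $\lambda_j^{(n)}>0$ for large $n$. Along a further subsequence, each ratio $\lambda_i^{(n)}/\lambda_j^{(n)}$ converges to some $\mu_i\in[0,\infty]$.

Let $Q'$ project onto the $|e_i\rangle$ with $\mu_i>0$, and let $Q$ project onto those with $0<\mu_i<\infty$. Define
$$
\rho_Q=Q\rho_CQ=Q'\rho_CQ'\ne0,\qquad\sigma_Q=\sum_{0<\mu_i<\infty}\mu_i|e_i\rangle\langle e_i|.
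$$

Because $\mathcal R_n\mathcal P$ is positive and fixes $\sigma_C^{(n)}\otimes\sigma$, it preserves domination by any multiple of $\sigma_C^{(n)}\otimes\sigma/\lambda_j^{(n)}$. We apply this twice.

- A state supported on the eigenvectors with $\mu_i>0$ is dominated by a bounded multiple of this operator. Its image therefore has vanishing weight on the eigenvectors with $\mu_i=0$. In the limit, the Kraus operators $A_l$ of $\Lambda$ satisfy $(I-Q')A_lQ'=0$.

- The part of the operator with $0<\mu_i<\infty$ is dominated by the whole. Compressing its image to the same eigenvectors and taking the limit gives
$$
Q\,\Lambda(\sigma_Q\otimes\sigma)\,Q\le\sigma_Q\otimes\sigma.\tag{D1}
$$

The weight of $\hat\rho$ on $I-Q'$ is unchanged by $\Lambda$. By the first item, this means
$$
\sum_l\Vert(I-Q')A_l(I-Q')\hat\rho^{1/2}\Vert_2^2=\sum_l\Vert A_l(I-Q')\hat\rho^{1/2}\Vert_2^2.
$$
Hence $Q'A_l(I-Q')\hat\rho^{1/2}=0$, and so $Q'A_l\hat\rho^{1/2}=A_lQ'\hat\rho^{1/2}$. It follows that $\Lambda$ fixes $Q'\hat\rho Q'=\rho_Q\otimes\rho$.

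Let $\zeta$ be the normalized difference of the two sides of (D1). If that difference is zero, let $\zeta$ be any state supported on $Q\otimes I_E$. Define
$$
\mathcal R'(W)=Q\mathcal R(W)Q+\operatorname{Tr}[(I-Q)\mathcal R(W)]\,\zeta.
$$
Then $\mathcal R'\mathcal P$, restricted to the range of $Q\otimes I_E$, is a channel that fixes both $\rho_Q\otimes\rho$ and the full-rank operator $\sigma_Q\otimes\sigma$.

### 2. Constructing a constant solution

By (F4), the Kraus operators of this channel and their adjoints commute with $\sigma_Q^{it}\rho_Q^{-it}\otimes w_t$. If $R_l$ are Kraus operators of $\mathcal R'$, then
$$
QK_i^\dagger K_jQ=\sum_l(R_lK_iQ)^\dagger(R_lK_jQ).
$$
So $QGQ$ commutes with the same operators for every $G\in\mathcal G$.

Let $\Pi_Q$ project onto the support of $\rho_Q$. The case $t=0$ shows that $QGQ$ commutes with $\Pi_Q\otimes I$. Therefore $G':=\Pi_QG\Pi_Q$ commutes with $y_t\otimes w_t$, where $y_t=\Pi_Q\sigma_Q^{it}\rho_Q^{-it}$.

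For small $t$, the operator $y_t$ is invertible on the range of $\Pi_Q$, and so
$$
G'=(y_t\otimes w_t)\,G'\,(y_t^{-1}\otimes w_t^\dagger).
$$
Take the partial trace over that range. The factors $y_t$ and $y_t^{-1}$ cancel, leaving
$$
G[\tau]=w_tG[\tau]w_t^\dagger,\qquad\tau:=\frac{\operatorname{Tr}_R\Pi_Q}{\operatorname{Tr}\Pi_Q}.
$$
By analyticity, this holds for all real $t$. Thus $\tau$ is a constant solution of (4), and Theorem 1(b) shows that $(\rho,\sigma)$ can be seized. ∎
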